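# Logarithmic Minimax Rate for the Lyapunov Exponent of Bounded Mixing Analytic Autoregressions of Order at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—We find the minimax rate for estimating the Lyapunov exponent of a nonlinear autoregression of known exact order $m\ge2$ from $n$ observations. The process is assumed to be bounded and geometrically strongly mixing, with analytic regression and volatility functions and a bounded innovation density. If the bounds defining the class are large enough, the minimax mean-square error is of exact order $(\ln n)^{-2}$, and the smallest positive exponent that can be detected uniformly is of order $1/\ln n$. The proof rests on a uniform deviation bound and a sharp modulus of continuity for Lyapunov exponents of analytic Markov matrix products in any dimension. Neither requires irreducibility or a spectral gap.

## 1. INTRODUCTION

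Let a strictly stationary sequence $(X_t)_{t\in\mathbb Z}$ obey the equation

$$X_t=\Psi(U_{t-1})+\Phi(U_{t-1})\xi_t,\qquad U_{t-1}=(X_{t-1},\dots,X_{t-m}).\tag{1}$$

Here $\Psi$ and $\Phi>0$ are unknown. The innovation $\xi_t$ is independent of $(X_s)_{s<t}$ and has an unknown law with mean 0 and variance 1.

**Definition 1.** A stationary sequence *belongs to the class* $\mathcal S(K)$ if $|\mathbf P(AB)-\mathbf P(A)\mathbf P(B)|\le Ke^{-\tau/K}$ for all $\tau\ge1$, all events $A$ determined by its terms with $t\le0$, and all events $B$ determined by its terms with $t\ge\tau$.

With the innovation held fixed, the response of $X_t$ to its $j$th lag is

$$T_j(X_t,U_{t-1}),\qquad T_j(y,u)=\frac{\partial\Psi(u)}{\partial u_j}+\frac{y-\Psi(u)}{\Phi(u)}\,\frac{\partial\Phi(u)}{\partial u_j},\quad j=\overline{1,m}.\tag{2}$$

Let $J_t$ be the companion matrix with first row (2), that is, the Jacobian of the map $U_{t-1}\mapsto U_t$. The response over a long horizon is governed by the *Lyapunov exponent*

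$$\lambda=\lim_{n\to\infty}\frac1n\mathbf E\ln\|J_n\cdots J_1\|=\inf_n\frac1n\mathbf E\ln\|J_n\cdots J_1\|.\tag{3}$$

The system is called chaotic if $\lambda>0$.

Kitaeva and Koshkin [1] studied the mean-square error (MSE) of semirecursive substitution estimators of $\Psi$, $\Phi^2$, and the one-step responses $\partial\Psi/\partial u_j$. Substitution of estimated responses into (3) is a standard way to look for chaos in data [2, 3]. Asymptotic normality of such estimators was studied in [4, 5], for a fixed model and under conditions on products of its Jacobians. We know of no earlier determination of the best accuracy attainable over a class of models.

The difficulty is that $\lambda$ depends very irregularly on the matrices. For independent invertible factors it is Hölder continuous under irreducibility and contraction assumptions [6]. Without these assumptions, continuity for compactly supported laws was proved in [7] in dimension two and in [8] in all dimensions. A pointwise logarithmic modulus in dimension two was obtained in [9]. A singularity of order $1/\ln(1/\varepsilon)$ is known for positive $2\times2$ transfer matrices of the random Ising chain [10, 11].

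In the present paper we consider matrices that depend analytically on a mixing Markov chain with bounded transition density and whose determinant is not uniformly small. We show that the logarithm of the norm of a product of $n$ factors deviates from $n\lambda$ by $O(\sqrt n)$, uniformly over the class (Theorem 1). This gives the sharp uniform modulus of continuity $1/\ln(1/\varepsilon)$ in every dimension (Theorem 2). Our assumptions exclude discrete laws, so these theorems do not contain those of [7–9].

For bounded, mixing, analytic autoregressions of exact order $m\ge2$, we then prove that the minimax error is of order $1/\ln n$ (Theorems 3 and 5). Thus a guaranteed accuracy $\delta$ requires $e^{c/\delta}$ observations, although the responses (2) can be estimated at a power rate. The obstacle is a near tie between the two largest exponents: when they are separated, the error is smaller than any power of $1/\ln n$ (Theorem 4).

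Several ideas in the proofs are borrowed. The division into reducible and irreducible products goes back to [12], and almost multiplicativity of norms under irreducibility is used in [13]. Cartan's estimate and the avalanche principle were applied to analytic matrix products in [14]. The device of cutting a product only at favorable places resembles that of [15].

## 2. ASYMPTOTIC PROPERTIES OF PRODUCTS OF ANALYTIC MATRICES

We begin with the classes and notation used below.

**Definition 2.** A scalar or matrix function on a cube $[-1,1]^D$ *belongs to the class* $\mathcal A(K)$ if it extends holomorphically to the complex $1/K$-neighborhood of the cube and its norm there is at most $K$.

**Definition 3.** A sequence of complex $d\times d$ matrices $A_t=A(W_t,W_{t-1})$ *belongs to the class* $\mathcal C(d,K)$ if

(1) $(W_t)\in\mathcal S(K)$ is a Markov chain on $Q=[-1,1]^D$, $D\le K$, with transition density at most $K$;

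(2) $A\in\mathcal A(K)$ and $\max_{Q\times Q}|\det A|\ge1/K$.

Positive constants $c,C,C_p,\dots$ may change from line to line. They depend only on $K$, on $d$ or $m$, and on the displayed index. Put $\|Z\|_p=(\mathbf E|Z|^p)^{1/p}$. We write $Z=\mathcal O(a)$ if $\|Z\|_p\le C_pa$ for every $p\ge1$.

For an integer interval $I=(s,t]$, put $A_I=A_{s,t}=A_t\cdots A_{s+1}$ and $S_I=S_{s,t}=\ln\|A_I\|$, with the Euclidean operator norm. The exponent $\lambda=\lambda_1=\lambda(A)$ is defined as in (3), and $\lambda_1+\dots+\lambda_i$ is the exponent of the $i$th exterior power. The *defects* of the sequence are the variables

$$\Delta(r,s,t)=S_{r,s}+S_{s,t}-S_{r,t}\ge0,\qquad r<s<t.$$

Our aim is the relation

$$S_{0,n}-n\lambda=\mathcal O(\sqrt n),\qquad n\ge1.\tag{4}$$

Put $R_I=S_I-|I|\lambda$ and $M_I=\max_{I'\subset I}R_{I'}$, where the maximum is over subintervals, including the empty one. Call $I$ *$L$-regular* if $M_I\le L/4$ and $R_I\ge-L/4$.

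**Lemma 1** (perturbation of short products). *Let a stationary sequence $(A_t)$ satisfy $\|A_t\|\le C$, $|\lambda|\le C$, and* (4). *Then $M_I=\mathcal O(\sqrt{|I|})$, and for every $q\ge1$*

$$\mathbf P(I\text{ is not }L\text{-regular})\le C_q\big(\sqrt{|I|}/L\big)^q.\tag{5}$$

*There is a constant $L_0$ with the following property. If $L\ge L_0$, $|I|\le L^2$, and $I$ is $L$-regular, then any matrices $B_t$ with $\|B_t-A_t\|\le e^{-L}$, $t\in I$, satisfy*

$$\big|\ln\|B_I\|-\ln\|A_I\|\big|\le e^{-L/5}.\tag{6}$$

**Lemma 2** (passage to long products). *Let $(B_t)\in\mathcal C(d,K)$.*

(1) *If $(A_t)$ is as in Lemma* 1 *and $\|B_t-A_t\|\le e^{-L}$ with $L\ge L_0$, then $\lambda(B)\le\lambda(A)+C/L$.*

(2) *If, in addition, the defects of $(B_t)$ are $\mathcal O(L)$, then $(B_t)$ satisfies* (4).

(3) *If the defects of $(B_t)$ are $\mathcal O(1)$, then $(B_t)$ satisfies* (4) *with no further assumption.*

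In the next two lemmas, $(A_t)\in\mathcal C(d,K)$, and $o\in Q$ is a point at which the matrix $g=A(o,o)$ has $|\det g|\ge1/K$. A *loop of length $k$* is a matrix $A(o,z_{k-1})\cdots A(z_2,z_1)A(z_1,o)$ with $z_i\in Q$. Products of loops are loops, and $g$ is the loop of length 1. We measure irreducibility by

$$\eta_k=\min_{|v|=|w|=1}\ \max\{|w^*Gv|:\ G\text{ is a loop of length }k\}.$$

**Lemma 3** (size of the defects). *If $\eta_k\ge e^{-L}$ with $L\ge1$, then all defects are $\mathcal O(L)$, with constants depending also on $k$.*

**Lemma 4** (almost invariant subspace). *Let $d\ge2$, $\ell=d!$, and $k=d(d^2+\ell+2)$. There is an orthogonal projector $\Pi\ne0,1$ in $\mathbb C^d$ such that*

$$\|(1-\Pi)F\Pi\|\le C\eta_k^{\,c}\tag{7}$$

*for $F=g^\ell$ and for all $F=g^{-\ell-2}G$, where $G$ is a loop of length $\ell+2$.*

These lemmas fit together as follows. If $\eta_k=e^{-L}$, the product behaves like a block triangular one for about $L^2$ steps. By then its natural fluctuations are of order $L$, which is also the cost of joining two products. Induction on the dimension therefore loses only constant factors.

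**Theorem 1** (uniform deviation bound). *Every sequence of the class $\mathcal C(d,K)$ satisfies*

$$\big\|\ln\|A_n\cdots A_1\|-n\lambda\big\|_p\le C_p\sqrt n,\qquad n\ge1,\quad p\ge1.$$

Lemmas 1–4 and Theorem 1 are proved in the Appendix.

**Theorem 2** (modulus of continuity). *Let $(A_t)$ and $(B_t)$ belong to $\mathcal C(d,K)$ and be driven by the same chain. If $\|A_t-B_t\|\le\varepsilon\le1/2$, then*

$$|\lambda_i(A)-\lambda_i(B)|\le\frac{C}{\ln(1/\varepsilon)},\qquad i=\overline{1,d}.$$

Indeed, the exponents are bounded (see (13) below), so only small $\varepsilon$ matter. For $i=1$, apply Theorem 1 and Lemma 2(1), and then exchange $A$ and $B$. The exterior powers belong to classes of the same type and differ by at most $C\varepsilon$, which gives the other cases. Lemma 6 below shows that the order of this bound cannot be improved for $d\ge2$.

## 3. MSE OF SUBSTITUTION ESTIMATORS OF THE LYAPUNOV EXPONENT

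A change of scale does not affect $J_t$, so we normalize a bounded process to take values in $[-1,1]$.

**Definition 4.** A process (1) *belongs to the class* $\mathcal P(m,K)$ if

(1) $|X_t|\le1$ and $(X_t)\in\mathcal S(K)$;

(2) $\xi_t$ has a density bounded by $K$;

(3) $\Psi,\Phi,1/\Phi\in\mathcal A(K)$;

(4) $\max_{[-1,1]^m}|\partial\Psi/\partial u_m|\ge1/K$.

Condition (4) says that the order is exactly $m$. The responses may vanish at some points, and the stationary density need not be smooth or positive.

The chain $W_j=U_{jm}$ has a bounded transition density, and the product of $m$ consecutive matrices $J_t$ is a bounded holomorphic function of $(W_j,W_{j-1})$. Moreover, $|\det J_t|=|T_m|$. The function $T_m$ is affine in $y$ and equals $\partial\Psi/\partial u_m$ at $y=\Psi(u)$, so its maximum modulus on the cube is at least $K^{-2}$. By Proposition 1 of the Appendix, all $m$ determinants exceed some $c$ in modulus at a common point.

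Hence the grouped sequence belongs to $\mathcal C(m,K')$ with $K'=K'(m,K)$. Proposition 1 also gives $\ln\|J_t^{\pm1}\|=\mathcal O(1)$. By Theorem 1, $(J_t)$ and its exterior powers satisfy (4). Fix $C_0$ such that $|\lambda|\le C_0-1$ on $\mathcal P(m,K)$, and let $[x]_*$ be the point of $[-C_0,C_0]$ nearest to $x$.

Given $X_1,\dots,X_n$, let $(\Psi_n,\Phi_n)$ be a measurable minimizer of

$$\sum_{t=m+1}^n\Big\{\big(X_t-\psi(U_{t-1})\big)^2+\big(X_t^2-\psi^2(U_{t-1})-\varphi^2(U_{t-1})\big)^2\Big\}\tag{8}$$

over the compact set of real pairs $(\psi,\varphi)$, $\varphi>0$, that satisfy condition (3) of Definition 4. Substituting it into (2) gives matrices $\widehat J_t$.

**Lemma 5** (accuracy of the estimated responses). *There is $\kappa=\kappa(m,K)>0$ such that, uniformly over $\mathcal P(m,K)$,*

$$\mathbf P\Big(\max_{m<t\le n}\|\widehat J_t-J_t\|>n^{-\kappa}\Big)\le Cn^{-1/4}.$$

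The proof is given in the Appendix. Divide $(m,n]$ into consecutive intervals $I_j$ of length $N=\lfloor\delta\ln^2n\rfloor$, discard the remainder, and put

$$\widehat\lambda_n=\Big[\operatorname*{median}_j\ \frac1N\ln\|\widehat J_{I_j}\|\Big]_*.$$

The MSE is denoted by $\mathbf u^2(\widehat\lambda_n)=\mathbf E(\widehat\lambda_n-\lambda)^2$.

**Theorem 3** (MSE of the estimator $\widehat\lambda_n$). *There is $\delta=\delta(m,K)>0$ such that, for large $n$ and uniformly over $\mathcal P(m,K)$,*

$$\mathbf P\Big(|\widehat\lambda_n-\lambda|>\frac C{\ln n}\Big)\le Cn^{-1/4},\qquad \mathbf u^2(\widehat\lambda_n)\le\frac C{\ln^2n}.$$

**Proof.** Take $L=\kappa\ln n$. Say that $I_j$ fails if, for the true matrices $J_t$, it is not $L$-regular or $|R_{I_j}|>C\sqrt N$. By (4) and (5), we can choose $\delta\le\kappa^2$ and $C$ so that an interval fails with probability at most $1/4$.

By mixing and Chebyshev's inequality, fewer than half of the intervals fail, except with probability $CN/n$. Outside the exceptional event of Lemma 5, relation (6) gives $|N^{-1}\ln\|\widehat J_{I_j}\|-\lambda|\le C/\sqrt N$ for every interval that does not fail. The median obeys the same bound. The MSE bound follows because the estimator is truncated. $\triangle$

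The logarithmic rate can be improved when the largest exponent is isolated. Now take $N=\lceil\ln n\rceil$ and consecutive intervals $I_j$ of length $2N$, with first halves $I_j'$. Let $\widetilde\lambda_n$ be the arithmetic mean of the variables

$$\Big[\frac1N\ln\big(\|\widehat J_{I_j}\|/\|\widehat J_{I_j'}\|\big)\Big]_*,$$

where undefined terms are replaced by zero.

**Theorem 4** (MSE under a spectral gap). *Let $m\ge2$. For every $q\ge1$ and large $n$, we have $\mathbf u^2(\widetilde\lambda_n)\le C_q(\ln n)^{-q}$ uniformly over the processes in $\mathcal P(m,K)$ with $\lambda_1-\lambda_2\ge1/K$.*

The proof is given in the Appendix. We do not claim that this bound is optimal on the subclass.

## 4. IDENTIFICATION OF A LEAST FAVORABLE AUTOREGRESSION

Let $\Phi\equiv\sigma$, and let $\sigma\xi_t$ have the density $\phi(y)=(2\pi)^{-1}\cos^2(y/4)$, $|y|\le2\pi$. Reduced modulo $2\pi$, this law is uniform.

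For any continuous $\Psi$ that is $2\pi$-periodic in each argument, a stationary solution of (1) is obtained as follows. Take independent uniform angles $\theta_t$. Using independent randomization, draw $\sigma\xi_t$ from $\phi$ conditioned on being congruent to $\theta_t-\Psi(\theta_{t-1},\dots,\theta_{t-m})$ modulo $2\pi$. Put $X_t=\Psi(\theta_{t-1},\dots,\theta_{t-m})+\sigma\xi_t$. Then $\sigma\xi_t$ has density $\phi$ and is independent of the past. The process is bounded and $m$-dependent, and $X_t\equiv\theta_t\pmod{2\pi}$.

The function $\sqrt\phi$ is Lipschitz and compactly supported, and the law of the initial angles does not depend on $\Psi$. Therefore the Hellinger affinity between the laws of $(X_1,\dots,X_n)$ under $\Psi$ and $\Psi'$ is at least $(1-C\sup|\Psi-\Psi'|^2)_+^n$. Consequently,

$$\|\mathbf P^n_\Psi-\mathbf P^n_{\Psi'}\|_{\rm TV}\le C\sqrt n\,\sup|\Psi-\Psi'|.\tag{9}$$

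For $0\le\varepsilon\le1$, put

$$\psi_\varepsilon(u_1,u_2)=2(1+\varepsilon)\sin u_1+2\sin(u_1-2\sin u_2).\tag{10}$$

Let $\Psi_\varepsilon=\psi_\varepsilon$ if $m=2$. If $m\ge3$, let

$$\Psi_\varepsilon(u)=\psi_\varepsilon(u_1,u_2)+\sin\big(u_{m-2}-\psi_\varepsilon(u_{m-1},u_m)\big).\tag{11}$$

In both cases $|\partial\Psi_\varepsilon/\partial u_m|=4$ at the origin. After a change of scale, all these processes belong to $\mathcal P(m,K)$ for $K\ge K_0(m)$. For $\varepsilon=0$, model (10) is a cascade of two first-order systems, each with exponent zero.

**Lemma 6** (exponent of the perturbed cascade). *We have $\lambda(\Psi_0)=0$, and $\lambda(\Psi_\varepsilon)\ge c/\ln(1/\varepsilon)$ for all sufficiently small $\varepsilon>0$.*

The proof is given in the Appendix. We can now state the main result.

**Theorem 5** (minimax rate). *Let $m\ge2$ and $K\ge K_0(m)$.*

(1) *For large $n$,*

$$\frac c{\ln^2n}\le\inf_{\lambda_n^*}\ \sup_{\mathcal P(m,K)}\mathbf u^2(\lambda_n^*)\le\frac C{\ln^2n},\tag{12}$$

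*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

(2) *In $\mathcal P(m,K)$, the hypothesis $\lambda\le0$ can be tested against $\lambda\ge C/\ln n$ with both maximal error probabilities tending to zero. Against $\lambda\ge c/\ln n$, their sum is at least $1-o(1)$ for every test.*

**Proof.** The upper bounds follow from Theorem 3. For the lower bounds, compare $\Psi_0$ and $\Psi_{1/n}$. By (9), the laws of the samples are at total variation distance $O(n^{-1/2})$. By Lemma 6, one exponent is 0 and the other is at least $c/\ln n$. This proves the claim about tests. It also shows that, under one of the two laws, any estimator errs by at least $c/(2\ln n)$ with probability at least $1/2-o(1)$. $\triangle$

Thus the lower bound holds even in a one-parameter family with a known innovation law and constant volatility.

Analyticity cannot simply be replaced by a bound on $\nu\ge1$ derivatives. To see this, take $k=\nu+1$ and $\Psi=2^k\sin^ku_m$, for which $\lambda=m^{-1}\ln k>0$. Let $\chi$ be a smooth function equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$. The functions $\Psi\,\chi(h^{-1}\sin u_m)$ have uniformly bounded derivatives up to order $\nu$ and tend uniformly to $\Psi$ as $h\to0$. Their responses vanish with positive probability, so the Jacobian products eventually vanish and $\lambda=-\infty$. By (9), no sample size then allows the sign of $\lambda$ to be determined uniformly.

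*APPENDIX*

We use four known statements.

**Proposition 1** (Cartan's estimate). *Let $f\in\mathcal A(K)$ be a scalar function on $[-1,1]^D$ with $\max|f|\ge e^{-L}$ on the cube, $L\ge1$. Then the set $\{|f|<e^{-tL}\}$ has Lebesgue measure at most $Ce^{-ct}$ for $t>0$, with constants depending only on $K$ and $D$. In particular, $\ln|f(Z)|=\mathcal O(L)$ if $Z$ has density at most $C$.*

On a segment issuing from a maximum point, this is the minimum modulus theorem [16, Lecture 11], applied along a chain of boundedly many discs. Integration in polar coordinates gives the stated form.

**Proposition 2** [17; 18, Section 1.4]. *If $(Z_i)\in\mathcal S(K)$, $\mathbf EZ_1=0$, and $p\ge2$, then $\|Z_1+\dots+Z_k\|_p\le C_p\sqrt k\,\|Z_1\|_{2p}$.*

**Proposition 3** (Łojasiewicz inequality [19, Section 2.6]). *Let $f_1,f_2\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $f_2$ vanishes wherever $f_1$ does, then $f_2\le Cf_1^{\,c}$ for some $C,c>0$.*

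**Proposition 4** (avalanche principle [14; 20, Chapter 2]). *Let $g_1,\dots,g_k$ be real matrices, each with ratio of the first to the second singular value greater than $1/a$. Suppose that $\|g_{i+1}g_i\|>b\|g_{i+1}\|\|g_i\|$ for all $i$, where $0<b<1$ and $a<cb^2$. Then*

$$\Big|\ln\|g_k\cdots g_1\|+\sum_{i=2}^{k-1}\ln\|g_i\|-\sum_{i=1}^{k-1}\ln\|g_{i+1}g_i\|\Big|\le\frac{Cka}{b^2}.$$

Since $\|A^{-1}\|\le\|A\|^{d-1}/|\det A|$, Proposition 1 shows that in the class $\mathcal C(d,K)$

$$\ln\|A_t^{\pm1}\|=\mathcal O(1),\qquad|\lambda|\le C.\tag{13}$$

For a fixed $\ell$, the grouped sequence $(A_{(j-1)\ell,j\ell})_j$ is driven by the chain of $\ell$-tuples and belongs to some $\mathcal C(d,K')$. The determinant condition follows from Proposition 1. By (13), relation (4) for the grouped sequence implies (4) for the original one.

**Proof of Lemma 1.** Let $|I|=n$. Every subinterval of $I$ is a disjoint union of dyadic subintervals, at most two of each length, and $R$ is subadditive. Hence, for $p\ge4$,

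$$\|M_I\|_p\le2\sum_{2^j\le n}(n2^{-j})^{1/p}C_p2^{j/2}\le C_p\sqrt n.$$

Markov's inequality now gives (5).

Expand $B_I$ in the differences $B_t-A_t$. A term with $j$ differences contains $j+1$ unperturbed products, possibly empty. For an $L$-regular $I$ with $n\le L^2$ and large $L$, we obtain

$$\|B_I-A_I\|\le e^{n\lambda+M_I}\big[(1+e^{M_I-L-\lambda})^n-1\big]\le CL^2e^{n\lambda-L/2}\le CL^2e^{-L/4}\|A_I\|.$$

This implies (6). $\triangle$

**Proof of Lemma 2.** Here regularity means $L$-regularity for $(A_t)$, and $R_I$ also refers to $(A_t)$. Put $\overline R_I=\ln\|B_I\|-|I|\lambda(A)$. Let $N$ be the largest power of 2 not exceeding $L^2$, and let $I_0=(0,n]$, where $n\le N$ is a power of 2.

If $I_0$ is irregular, halve it. Continue halving irregular pieces until every piece is regular or has length 1. Then $\overline R_{I_0}$ equals the sum of $\overline R_I$ over the final pieces, minus the defects $\Delta_I$ of $(B_t)$ at the midpoints of the halved intervals.

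By (6), a regular piece has $|\overline R_I|\le|R_I|+1\le L/2$. Each halved interval has at most two regular halves. Setting $\Delta_I=|\overline R_I|$ when $|I|=1$, we get

$$|\overline R_{I_0}|\le|R_{I_0}|+1+\sum_I\mathbf 1\{I\text{ is irregular}\}(L+\Delta_I),\tag{14}$$

where the sum is over dyadic $I\subset I_0$.

For the one-sided upper bound on $\overline R_{I_0}$, the terms $\Delta_I$ can be omitted. Indeed, defects are nonnegative, and $\overline R_I\le C\le L$ when $|I|=1$, provided $L_0$ is large enough.

By (5), the indicator in (14) is $\mathcal O(|I|^2/L^4)$. If the $\Delta_I$ are omitted or are $\mathcal O(L)$, Hölder's inequality bounds the $L^p$ norm of the sum by

$$C_p\sum_{2^j\le n}\frac n{2^j}\,\frac{4^j}{L^4}\,L\le C_p\frac{n^2}{L^3}\le C_p\sqrt n.$$

In particular, $N\lambda(B)\le\mathbf E\ln\|B_{0,N}\|\le N\lambda(A)+C\sqrt N$. This proves assertion (1).

Under the hypothesis of assertion (2), we have obtained

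$$\overline R_{(0,n]}=\mathcal O(\sqrt n),\qquad n=2^j\le N.\tag{15}$$

From now on, $S$ and $\Delta$ refer to $(B_t)$. Summing the inequalities

$$0\le\frac{\mathbf ES_{0,n}}n-\frac{\mathbf ES_{0,2n}}{2n}=\frac{\mathbf E\Delta(0,n,2n)}{2n}\le\frac{CL}n$$

over $n,2n,4n,\dots$, we find

$$0\le\mathbf ES_{0,n}-n\lambda(B)\le CL.\tag{16}$$

At $n=N$, relations (15) and (16) give $|\lambda(B)-\lambda(A)|\le C/L$. Thus (15) implies (4) for powers of 2 up to $N$.

Let $n>N$ be a power of 2. Then $S_{0,n}$ is the sum of the $n/N$ variables $S_I$ over dyadic intervals of length $N$, minus the midpoint defects of all longer dyadic intervals. For each length, the summands are functions of consecutive blocks of the chain, so Proposition 2 applies to them after centering. Therefore

$$\|S_{0,n}-\mathbf ES_{0,n}\|_p\le C_p\sqrt{n/N}\sqrt N+C_pL\sum_{j\ge1}\sqrt{n/(2^jN)}\le C_p\sqrt n.$$

Together with (16), this gives (4) for all powers of 2.

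For arbitrary $n$, the upper deviation is bounded by subadditivity and the binary expansion of $n$. The lower deviation is then bounded through $S_{0,n}\ge S_{0,2^j}-S_{n,2^j}$, where $n\le2^j<2n$. This proves assertion (2).

For assertion (3), use (16) and the last two paragraphs with $L=N=1$. The case $n=1$ is given by (13). $\triangle$

**Proof of Lemma 3.** Put $s'=s+k+2$. If $t<s'$, then $\Delta(r,s,t)\le\ln\|A_{s,t}\|+\ln\|A_{s,t}^{-1}\|=\mathcal O(1)$.

Otherwise, let $v$ be a leading left singular vector of $A_{r,s}$, and let $w$ be a leading right singular vector of $A_{s',t}$. Then $\|A_{r,t}\|\ge\|A_{s',t}\|\,|w^*A_{s,s'}v|\,\|A_{r,s}\|$. Hence

$$\Delta(r,s,t)\le C-\ln|f(W_{s+1},\dots,W_{s'-1})|,\tag{17}$$

where $f(z_1,\dots,z_{k+1})=w^*A(W_{s'},z_{k+1})\cdots A(z_1,W_s)v$. Setting $z_1=z_{k+1}=o$, we obtain

$$\max|f|\ge\eta_k\,|A(o,W_s)v|\,|w^*A(W_{s'},o)|\ge ce^{-L}|\det A(o,W_s)|\,|\det A(W_{s'},o)|.\tag{18}$$

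Let $\mathbf P'$ be the law under which $W_{s+1},\dots,W_{s'}$ are independent, uniform on $Q$, and independent of the past, while all other transitions are unchanged. Then $d\mathbf P/d\mathbf P'\le C$.

Under $\mathbf P'$, the arguments of $f$ in (17) are independent of $v,w,W_s,W_{s'}$. The logarithms of the two determinant factors in (18) are $\mathcal O(1)$ by Proposition 1, since both determinants equal $\det g$ at $o$. Applying Proposition 1 to $f$ conditionally, we find that the right-hand side of (17) is $\mathcal O(L)$ under $\mathbf P'$, and hence under $\mathbf P$. $\triangle$

**Proof of Lemma 4.** Among the loops of length $\ell+2$, choose a basis of their linear span that has maximal volume. By Cramer's rule, every such loop is a combination of the basis elements with coefficients of modulus at most 1. List the basis, with repetitions, as $G_1,\dots,G_{d^2}$. Put $G_0=g^{\ell+2}$ and $F_i=g^{-\ell-2}G_i$.

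Call a *word* any product of $d$ factors of the form $g^jG_ig^{d^2-j}$, where $0\le j<d^2$ and $0\le i\le d^2$. Define

$$f_1=\min_{|v|=|w|=1}\ \max_{\text{words }G}|w^*Gv|,\qquad f_2=\min_{\Pi\ne0,1}\ \max_{F\in\{g^\ell,F_1,\dots,F_{d^2}\}}\|(1-\Pi)F\Pi\|.$$

Every word is a loop of length $k$, so $f_1\le\eta_k$.

Now regard $f_1$ and $f_2$ as functions of an arbitrary tuple $(g,G_1,\dots,G_{d^2})$ with norms at most $C$ and $|\det g|\ge1/K$. They are continuous and semialgebraic. By Proposition 3, it suffices to show that $f_1=0$ implies $f_2=0$.

Let $\mathcal T$ be the span of all $g^jF_ig^{-j}$, $j\in\mathbb Z$. It contains the identity and is invariant under conjugation by $g$. By the Cayley–Hamilton theorem for this conjugation, any $d^2$ consecutive values of $j$ suffice to span $\mathcal T$. Hence the words span $\mathcal T^dg^k$.

If $f_1=0$, then $\mathcal T^dv\ne\mathbb C^d$ for some $v\ne0$. The increasing subspaces $\mathcal T^jv$ stabilize by $j=d$. Thus the algebra $\mathfrak A$ generated by $\mathcal T$ has a proper invariant subspace and is not the full matrix algebra. It is normalized by $g$. There are three cases.

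(a) The radical $\mathfrak R$ of $\mathfrak A$ is nonzero. Since it is nilpotent, $\mathfrak R\mathbb C^d$ is a nonzero proper subspace. It is invariant under $\mathfrak A$ and $g$.

(b) The algebra is semisimple but not simple. Conjugation by $g$ permutes its minimal central idempotents, of which there are at most $d$. The range of any one of them is invariant under $\mathfrak A$ and $g^\ell$.

(c) The algebra is simple. Its commutant is then isomorphic to a full matrix algebra of size at least 2. Conjugation by $g$ acts on the commutant as an inner automorphism and so fixes a nonscalar element. An eigenspace of that element is invariant under $\mathfrak A$ and $g$.

In each case $f_2=0$. $\triangle$

**Proof of Theorem 1.** We use induction on $d$, for all $K$ simultaneously. For $d=1$, apply (13) and Proposition 2.

Let $d\ge2$. By Proposition 1, there are points $z,z'$ at which both $|\det A(z,z')|$ and $|\det A(z',z)|$ exceed $c$. After grouping the factors in pairs and enlarging $K$, we may assume that the point $o$ of Lemmas 3 and 4 exists.

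Take $\ell$, $k$, and $\Pi$ from Lemma 4, and write $\eta=\eta_k$. Let $\eta_*>0$ be a sufficiently small constant. If $\eta\ge\eta_*$, the result follows from Lemma 3 and Lemma 2(3). Suppose that $\eta<\eta_*$.

*Change of frame.* Put $V(z)=g^{-2}A(o,z)A(z,o)$ and

$$B_j=\operatorname{adj}V(W_{j\ell})\cdot g^{-2}A(o,W_{j\ell})\,A_{(j-1)\ell,j\ell}\,A(W_{(j-1)\ell},o),\tag{19}$$

where $\operatorname{adj}$ denotes the adjugate. This is a bounded holomorphic function of its arguments, equal to $g^\ell$ when all of them are $o$. Thus $(B_j)\in\mathcal C(d,K')$. Almost surely the products telescope:

$$B_{i,j}=\Big(\prod_{r=i+1}^j\det V(W_{r\ell})\Big)A(W_{j\ell},o)^{-1}A_{i\ell,j\ell}\,A(W_{i\ell},o).$$

By Proposition 1,

$$\ln\|B_{i,j}\|=S_{i\ell,j\ell}+\sum_{r=i+1}^j\ln|\det V(W_{r\ell})|+\mathcal O(1).\tag{20}$$

By Propositions 1 and 2, the sum in (20) deviates from its mean by $\mathcal O(\sqrt{j-i})$. It therefore suffices to prove (4) for $(B_j)$.

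*Triangular approximation.* The matrix $V(z)$ has the form $g^{-\ell-2}G$ of Lemma 4, and its adjugate is a polynomial in $V(z)$ with bounded coefficients. The remaining factor in (19) has the form $g^\ell\cdot g^{-\ell-2}G$. Property (7) is preserved under bounded sums and products. Hence the block triangular matrices

$$B_j'=B_j-(1-\Pi)B_j\Pi$$

satisfy $\|B_j-B_j'\|\le C\eta^c$.

For small $\eta_*$, the determinant of $B'$ at $(o,\dots,o)$ is bounded away from zero, and so are the determinants of its two diagonal blocks. These blocks therefore belong to classes $\mathcal C(d',K'')$ with $d'<d$. By the induction hypothesis, they satisfy (4).

Let $\mu$ be the larger of their exponents, and let $M^{(1)},M^{(2)}$ be their variables $M_{(0,n]}$. The norm of $B'_{0,n}$ is at least the norm of either diagonal block. Its off-diagonal block is a sum of $n$ products, so

$$\|B'_{0,n}\|\le Cn\exp\big(n\mu+M^{(1)}+M^{(2)}\big).$$

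By Lemma 1, the sequence $(B'_j)$ satisfies (4) with exponent $\mu$.

*Conclusion.* If $\eta=0$, then $B_j=B_j'$ and the proof is complete. Otherwise define $L$ by $e^{-L}=C\eta^c$. For small $\eta_*$, we have $L\ge L_0$ and $\ln(1/\eta)\le CL$. By Lemma 3 and (20), the defects of $(B_j)$ are $\mathcal O(L)$. Lemma 2(2), with $(B_j')$ as the unperturbed sequence, gives (4) for $(B_j)$. $\triangle$

**Proof of Lemma 5.** As functions of $(X_t,U_{t-1})$, all admissible summands in (8) belong to one class $\mathcal A(K')$. Their coefficients in the basis of products of Chebyshev polynomials are bounded by $Ce^{-c|i|}$, where $i$ is the multi-index. Apply Proposition 2 to each basis function. It follows that the supremum over $(\psi,\varphi)$ of the absolute difference between the averaged contrast and its expectation has mean at most $Cn^{-1/2}$.

The first two conditional moments of $X_t$ are $\Psi$ and $\Psi^2+\Phi^2$. Therefore, except with probability $Cn^{-1/4}$,

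$$\int\big\{(\Psi_n-\Psi)^2+(\Psi_n^2+\Phi_n^2-\Psi^2-\Phi^2)^2\big\}\,d\mathbf P_U\le n^{-1/4},$$

where $\mathbf P_U$ is the law of $U_0$. Since $\Phi_n+\Phi\ge2/K$, both $f=\Psi_n-\Psi$ and $f=\Phi_n-\Phi$ have norm at most $Cn^{-1/8}$ in $L^2(\mathbf P_U)$.

The law $\mathbf P_U$ has a bounded density. By Proposition 1, if $\max|f|\ge e^{-L}$ with $L\ge1$, then $|f|\ge e^{-CL}$ on a set of $\mathbf P_U$-measure at least $1/2$. Hence $\max|f|\le Cn^{-c}$.

The second derivatives of $f$ are bounded on the cube. One-sided difference quotients then give $\max|\nabla f|\le C(\max|f|)^{1/2}$. Substitution into (2) proves the lemma. $\triangle$

**Proof of Theorem 4.** Let $S$ refer to $(J_t)$, and put $e_r=\mathbf ES_{0,r}-r\lambda$, so that $0\le e_r\le C\sqrt r$. We may take $q$ to be an integer.

Consider $k=N^{2q}$ consecutive products of length $N$. By (4) for $(J_t)$ and its second exterior power, the logarithm of the ratio of the first two singular values of each product is $N(\lambda_1-\lambda_2)+\mathcal O(\sqrt N)$. The defects between neighboring products are $\mathcal O(\sqrt N)$.

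Hence Proposition 4 applies with $a=e^{-N/(2K)}$ and $b=e^{-N/(8K)}$, outside an event whose probability is smaller than any power of $1/N$. The expression estimated there is always $\mathcal O(kN)$. Taking expectations gives

$$|e_{kN}+(k-2)e_N-(k-1)e_{2N}|\le C_q,\qquad\text{so}\qquad|e_{2N}-e_N|/N\le C_qN^{-q}.$$

Thus $Y=(S_{0,2N}-S_{0,N})/N$ has mean $\lambda+O(N^{-q})$. Since $Y-\lambda=\mathcal O(N^{-1/2})$, the same holds for $[Y]_*$. The average of the shifted copies of $[Y]_*$ has variance at most $CN/n$.

It remains to replace $J_t$ by $\widehat J_t$. Use Lemmas 1 and 5 with $L=\kappa\ln n$. Outside the exceptional event of Lemma 5, a summand changes by at most $2e^{-L/5}$ if its two intervals are regular. Otherwise it changes by at most $2C_0$, and by (5) this case has probability $O(N^{-q})$. $\triangle$

**Proof of Lemma 6.** *Reduction to two dimensions.* For $m\ge3$, put $Z_t=X_t-\psi_\varepsilon(X_{t-1},X_{t-2})$. By (11), $Z_t=\sin Z_{t-m+2}+\sigma\xi_t$. Pass to the coordinates $(Z_t,\dots,Z_{t-m+3},X_{t-m+2},X_{t-m+1})$. This change and its inverse have bounded derivatives, and it makes the Jacobian block triangular.

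One diagonal block is a cyclic shift with weights $\cos Z_t$. Since $\mathbf E\ln|2\cos\theta|=0$ for a uniform angle $\theta$, its exponent is $-(\ln2)/(m-2)<0$. The other block is the Jacobian of model (10). So it suffices to treat $m=2$.

Put $a_t=2\cos\theta_t$ and $b_t=2\cos(\theta_t-2\sin\theta_{t-1})$. The linearized equation is

$$v_{t+1}=\big((1+\varepsilon)a_t+b_t\big)v_t-b_ta_{t-1}v_{t-1}.$$

In the variables $v_t$ and $y_t=v_t-a_{t-1}v_{t-1}$, its matrix is

$$B_t=\Gamma\begin{pmatrix}a_t&0\\0&b_t\end{pmatrix},\qquad\Gamma=\begin{pmatrix}1+\varepsilon&1\\\varepsilon&1\end{pmatrix},\qquad\det\Gamma=1.$$

This change of variables preserves the exponent, because $\ln|a_t|$ is integrable. For $\varepsilon=0$, the matrices are triangular and $\mathbf E\ln|a_t|=\mathbf E\ln|b_t|=0$. Hence $\lambda(\Psi_0)=0$.

Now let $\varepsilon=e^{-L}$ with $L$ large, and put

$$\overline S_I=\ln\|B_I\|-\tfrac12\ln|\det B_I|\ge0.$$

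These variables have the same expectations and the same defects as $\ln\|B_I\|$.

*Irreducibility.* The loops of length 2 at $o=0$ are

$$4\cos z\ \Gamma\operatorname{diag}\big(1,\cos(2\sin z)\big)\Gamma.$$

Take $z=0$ and $\sin z=\pi/4$. We see that $\Gamma e_ie_i^{\mathsf T}\Gamma$, $i=1,2$, are bounded linear combinations of these loops, where $e_1,e_2$ are the coordinate vectors. Thus the matrices $(\Gamma^2)_{ij}\,\Gamma e_ie_j^{\mathsf T}\Gamma$ are bounded combinations of loops of length 4. All entries of $\Gamma^2$ are at least $\varepsilon$, so $\eta_4\ge c\varepsilon$.

By (17) and (18), a defect $\Delta(r,s,t)$ with $t\ge s+6$ has conditional expectation at most $C_1L$, given all angles other than $\theta_s,\dots,\theta_{s+6}$. Put $H=2C_1+1$.

*Favorable blocks.* Divide time into blocks $(s,s+N]$, where $N=\lfloor L^2\rfloor$ and $s$ is a multiple of $N$. Call $(s+7,s+N-1]$ the core of a block. Let $\zeta_i$ be the sum of $\ln|a_t/b_t|$ over the first $i$ steps of the core. Call the block *favorable* if $\zeta_j-\zeta_i\ge-L/2$ for all $i<j$ and the last value $\zeta_{\rm end}$ is at least $3HL$.

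The summands are centered, 1-dependent, and square integrable. Their asymptotic variance is at least the squared $L^2$ distance from $\ln|\cos(\theta-2\sin\theta')|$ to the functions of the form $h_1(\theta)+h_2(\theta')$. This distance is positive, since the mixed derivative is not identically zero. By the invariance principle [21] and the full support of Wiener measure, a block is favorable with probability at least some $p_0>0$ for all large $L$.

On the core of a favorable block, start from $(v,y)=(1,0)$ and divide the solution by the running product of the $a_t$. Numbering the steps of the core by $i$, we get

$$\widetilde y_i=(b_i/a_i)\widetilde y_{i-1}+\varepsilon\widetilde v_{i-1},\qquad\widetilde v_i=\widetilde v_{i-1}+\widetilde y_i.$$

Hence $|\widetilde y_i|\le N\varepsilon e^{L/2}\max_{j<i}|\widetilde v_j|$. Since $N^2e^{-L/2}\to0$, induction gives $|\widetilde v_i-1|\le1/2$ throughout the core. Therefore

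$$\overline S_{\rm core}\ge\tfrac12\zeta_{\rm end}-\ln2\ge HL.$$

The other eight factors of the block reduce $\overline S$ by at most the sum of their own values $\overline S_{(t-1,t]}$. This sum has expectation at most $C$.

*Summation.* Cut $(0,rN]$ from left to right at the endpoints of the favorable blocks only. Then $\overline S_{(0,rN]}$ is the sum of $\overline S$ over the pieces, minus at most two defects for each favorable block. The pieces between favorable blocks contribute nonnegative amounts.

The set of favorable blocks does not depend on the angles $\theta_s,\dots,\theta_{s+6}$ for any multiple $s$ of $N$. Given this set, each defect therefore has expectation at most $C_1L$. Consequently,

$$\mathbf E\overline S_{(0,rN]}\ge r\big(p_0(H-2C_1)L-C\big)=r(p_0L-C).$$

Dividing by $rN$ and letting $r\to\infty$, we obtain $\lambda(\Psi_\varepsilon)\ge c/L$. $\triangle$
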